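# The Optimal Competitive Ratio of Sequential Allocation for Total Completion Time on a Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of $n$ tasks to $k$ identical agents, each serving its tasks in input order, so as to minimize the sum of completion times. The number $n$ is known, and the benchmark is the best order-respecting allocation. Huang treated two task types with a sequential rule that looks ahead in the input. We determine what any sequential rule can achieve for arbitrary sizes when its look-ahead is limited. For every fixed $k\ge3$, the optimal competitive ratio is
$$\Theta\Bigg(\Big(n\prod_{s=2}^{k-3}\frac{\log n}{\log^{(s)}n}\Big)^{1/(k+1)}\Bigg),$$
where $\log^{(s)}$ is the $s$-fold iterated logarithm. The upper bound is deterministic and uses no look-ahead. The lower bound holds for randomized algorithms that see the next $n/\log n$ tasks. With any look-ahead $w<n$, the ratio is still $\Omega((n-w)^{1/(k+1)})$, already for $k+1$ task types. In contrast, two agents admit ratio $3$, and at most $k$ task types admit ratio $k$.

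## 1 Introduction

Suppose that $n$ customers wait in a queue, and a dispatcher sends them one at a time to $k$ identical agents. No agent may reorder its customers. If customer $t$ needs time $T_t$ and goes to agent $x_t$, the sum of completion times is
$$\mathrm{COST}(\mathbf x)=\sum_{t=1}^n\ \sum_{u\le t:\ x_u=x_t}T_u. \tag{1}$$
Each task is thus weighted by its position, counted from the end of its agent's list.

This is the motivating case of the *positional allocation* problem of Huang [6]. For two task types, Huang gave an $O(k^2n)$-time algorithm that fixes the tasks one by one, using counts in look-ahead windows. He pointed to settings with limited information as a weakness of dynamic programming, and expressed the hope that his approach would extend to more general instances.

We show how far any sequential approach can go for objective (1), with tasks revealed in queue order. Put
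$$\rho_k(n)=\Big(n\prod_{s=2}^{k-3}\frac{\log n}{\log^{(s)}n}\Big)^{1/(k+1)},$$
where an empty product is $1$. For fixed $k\ge3$, known $n$, and look-ahead at most $n/\log n$, the optimal competitive ratio is $\Theta(\rho_k(n))$, with or without randomization (Theorems 1 and 2).

| Agents | Optimal ratio |
|---|---|
| $2$ | at most $3$ |
| $3$ | $\Theta(n^{1/4})$ |
| $4$ | $\Theta(n^{1/5})$ |
| $5$ | $\Theta\big((n\log n/\log\log n)^{1/6}\big)$ |
| $6$ | $\Theta\big((n\log^2 n/(\log\log n\cdot\log\log\log n))^{1/7}\big)$ |

Three is therefore the hardest fixed number of agents. For fixed $k\ge3$, even a window covering $99\%$ of the input cannot improve the exponent $1/(k+1)$ (Theorem 3). This obstruction needs exactly $k+1$ task types, since $k$ types admit a ratio independent of $n$ (Proposition 1).

### 1.1 Connections with Related Work

Besides [6], the closest work is that of Bosman, Frascaria, Olver, Sitters and Stougie [3] on offline *fixed-order scheduling*. They give a constant-factor approximation for the weighted version of (1), and a quasi-polynomial approximation scheme for unit processing times. Reversing the sequence exchanges weights with processing times, so both results apply to (1). These algorithms read the whole input. We are not aware of an earlier competitive analysis of (1) against the order-respecting optimum.

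Other online models let a later task overtake an earlier one. Fiat and Woeginger [4] assign time slots on a single machine to tasks presented in a list. They show that a ratio $O(f(n))$, for sufficiently smooth nondecreasing $f$, is attainable exactly when $\sum 1/(nf(n))$ converges. Avrahami and Azar [1] obtain a constant ratio for total completion time with immediate dispatch to machines that may reorder their tasks.

Our proofs use three familiar ideas. Separating sizes across first-come-first-served servers is the principle of the size-interval policies of Harchol-Balter, Crovella and Murta [5]. Geometric estimates of the optimum are standard in online algorithms [2]. The passage to randomized lower bounds is Yao's averaging argument [7]. The new ingredients are a system of acceptance budgets and matching estimates of the load that accumulates while the optimum grows. These estimates produce the iterated logarithms.

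## 2 Preliminaries

Logarithms are binary. Throughout, $k$ is fixed, asymptotic constants depend only on $k$, and $n$ is large when needed. The *volume* of a set of tasks is its total size. The *load* of an agent is the volume assigned to it.

**Online Allocation Problem.** The algorithm knows $n$ and $k$. With look-ahead $w$, it must choose $x_t\in[k]$ irrevocably after seeing $T_1,\dots,T_{\min(n,t+w)}\ge0$. It is *$\rho$-competitive* if its expected cost on every fixed instance is at most $\rho\cdot\mathrm{OPT}$, where $\mathrm{OPT}=\min_{\mathbf x}\mathrm{COST}(\mathbf x)$.

A task of size zero still waits for its predecessors. Zeros are only a convenience in our lower bounds. Replacing them by a tiny $\delta>0$ raises each optimum by at most $n^2\delta$ and leaves the arguments intact.

Two cases are easy. All omitted proofs are in Appendix B.

**Proposition 1.** *Without look-ahead, there is a deterministic $3$-competitive algorithm for $k=2$, and a deterministic $k$-competitive algorithm for instances with at most $k$ distinct sizes.*

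**The Ranked Cost.** To compare two allocations, we put an order on the agents.

**Definition 1.** For a labeling $a=(a_1,\dots,a_t)\in[k]^t$, let
$$L^a_j(u)=\sum_{v\le u:\ a_v\ge j}T_v .$$
Task $u$ *pays* $L^a_{a_u}(u)$ under $a$. The *ranked cost* $D(a)$ is the sum of all payments.

The quantity $L^a_j(u)$ is nondecreasing in $u$ and nonincreasing in $j$. In particular, a task $u$ with label at most $j$ pays at least $L_j^a(u)$.

**Lemma 1.** *Every labeling satisfies $\mathrm{COST}(a)\le D(a)$, and some labeling satisfies $D(a)\le k\cdot\mathrm{OPT}$.*

## 3 The Algorithm

Let $k\ge3$ and $R=\rho_k(n)$. We round every positive size up to a power of $4$, losing a factor of at most $4$. In this section and its proofs, all quantities refer to the rounded sizes.

Let $\mathrm{OPT}_t$ be the optimum of the length-$n$ sequence $(T_1,\dots,T_t,0,\dots,0)$. It is nondecreasing in $t$ and is known at step $t$. Let $W_t$ be the least power of $4$ that is at least $2k\,\mathrm{OPT}_t$. For leading zero tasks, which cost nothing, put $W_t=0$.

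*Epoch $e$* consists of the tasks with $W_t=4^e$, and its *value* is $W=4^e$. The *scale* of a positive task $t$ is $\nu=\sqrt{W_tT_t}$, a power of $2$. A *class* consists of the tasks of one epoch that have one scale, and hence one size.

**Lemma 2.** *Let $\nu>0$. An epoch of value $W$ has at most $W/\nu$ tasks of scale at least $\nu$. Its tasks of scale at most $\nu$ have volume at most $\nu$.*

Write $L_j=L_j^{\mathbf x}$ for the algorithm's own decisions. Suppose an epoch of value $W$ begins just after index $u_0$. For $j<k$, set
$$\tau_{1,j}=WR^{1-j},\qquad \tau_{i,j}=L_i(u_0)R^{i-j}\quad(2\le i\le j).$$
The positive numbers among these are the *targets* of agent $j$ in this epoch. Put
$$\theta=\frac1{2k},\qquad \beta=\frac1{1+\theta},\qquad \phi(z)=\min(z,1/z)^\theta .$$
Agent $j$ gives the class of scale $\nu$ the *budget*
$$B_j(\nu)=RW\max\{\phi(R\nu/\tau):\ \tau\text{ is a target of agent }j\}.$$

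> **Algorithm 1.** For $t=1,\dots,n$:
>
> 1. If $T_t=0$, assign it to agent $k$ and go to the next task.
> 2. Compute $W=W_t$ and the scale $\nu$ of $t$. If a new epoch begins, recompute the targets.
> 3. Offer $t$ to agents $j=1,\dots,k-1$ in turn, until one accepts. The *price* of the offer is $L_j(t-1)+T_t$. Counting the present offer, agent $j$ accepts if
>    - **(a)** the prices of all offers to $j$ from the class of $t$ sum to at most $B_j(\nu)$, or
>    - **(b)** $\nu\ge W/R^{j+1}$, and the prices of all offers to $j$ in this epoch with scale at least $W/R^{j+1}$ sum to at most $RW$.
> 4. If all of them reject, assign $t$ to agent $k$.

A task $t$ offered to $j$ ends up with $x_t\ge j$. Its price is therefore $L_j(t)$, and the prices at an agent never decrease. Also, $L_{j+1}$ is the volume rejected by agent $j$.

The next two lemmas show that only small tasks are rejected.

**Lemma 3.** *In an epoch of value $W$, let $\tau$ be a target of agent $j$. Let $K\ge1$ and $0\le\zeta\le K\tau$. If $B_j(\nu)\le KW\zeta/\nu$, then $\nu\le K^5\tau^{1-\beta}\zeta^\beta/R$.*

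**Lemma 4.** *There is a constant $C_0\ge1$ such that $L_j(t)\le C_0W_t/R^{j-1}$ for all $j$ and $t$. A task rejected by agent $j$ in an epoch of value $W$ has scale $O(W/R^j)$.*

Lemma 4 alone leads to the exponent $1/k$. To improve it, we show that the algorithm's loads are nearly unavoidable for any cheap labeling.

Call $t$ *early* if $n-t\ge5C_0R^k$. Put $g_0=1$ and $g_s=\log R/\log^{(s)}R$ for $s\ge1$, so that $g_1=1$. Define
$$G_1=G_2=1,\qquad G_{j+1}=G_j\,g_{k-1-j}\quad(2\le j<k).$$
Since $\log R=\Theta(\log n)$, we have $nG_k=\Theta(R^{k+1})$.

**Lemma 5.** *There are constants $c_1,\dots,c_k\ge1$ with the following property. For every early $t$, every labeling $a$ of the first $t$ tasks, every $X\ge\max(W_t,D(a))$, and every $j\in[k]$,*
$$L_j(t)\le L^a_j(t)+c_jG_jX/R^j .$$

**Theorem 1.** *For every fixed $k\ge3$, Algorithm 1 is $O(\rho_k(n))$-competitive.*

*Proof.* By Lemma 1, it suffices to bound $D(\mathbf x)$. In an epoch of value $W$, the tasks accepted by agent $j<k$ pay at most $\sum_\nu B_j(\nu)+RW$. This is $O(RW)$, because there are at most $k$ targets and $\nu$ ranges over powers of $2$. Over all epochs, these payments total $O(RW_n)$.

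Now consider the tasks on agent $k$. There are $O(R^k)$ tasks that are not early, and by Lemma 4 they pay $O(RW_n)$ in total. For the early tasks, take a labeling $a$ of the whole input with $D(a)\le k\,\mathrm{OPT}\le W_n$. Applying Lemma 5 to its prefixes with $X=W_n$ gives
$$\sum_{t\text{ early}}L_k(t)\le D(a)+nc_kG_kW_n/R^k=O(RW_n).$$
Finally, $W_n\le8k\,\mathrm{OPT}$. ∎

## 4 Optimality of Algorithm 1

The lower bound forces the algorithm to load its agents one after another. After every batch of tasks, the input may turn into zeros, so the algorithm cannot afford to put that batch behind much larger work. The optimum of the full input does accept one such delay, and thereby keeps an agent free. Appendix A shows the smallest case.

Let $k\ge3$ and $w\le n/\log n$. Let $R=\lfloor c\,\rho_k(n)\rfloor$ for a small constant $c>0$, and put $m=\lfloor(\log R)/(2k)\rfloor$.

The instance $I$ has $k$ *stages*, each made of *batches*. Write $V_j$ for the volume of stage $j$, and put $\lambda_1=1$ and $\lambda_j=V_{j-1}/R$. A batch $J$ of stage $j$ has a *weight* $W_J$ and consists of $\lceil W_J/\lambda_j\rceil$ tasks of equal size.

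| Stage $j$ | Batches | Volume of each batch | Weight |
|---|---|---|---|
| $1,2$ | $1$ | $\lambda_j$ | $1$ |
| $3\le j\le k-2$ (*long* stages) | $m$ | $\lambda_j/\log^{(k-j)}R$ | $2^{2jm+i}$ for the $i$-th batch |
| $j\in\{k-1,k\}$ with $j\ge3$ | $1$ | $\lambda_j$ | $R$ |

Each batch is followed by $w$ zeros, and further zeros fill the sequence to length $n$.

To see that everything fits, note that the weights are nondecreasing and lie in $[1,R]$, while $V_j$ and $\lambda_j$ are nonincreasing. Moreover,
$$\lambda_k=R^{1-k}\prod_{s=2}^{k-3}\frac m{\log^{(s)}R},$$
so a small enough $c$ gives $R^2/\lambda_k\le n$. Each stage then has at most $4R/\lambda_k\le4n/R$ tasks. There are at most $km\le\frac12\log n$ batches, so the padding takes at most $n/2$ places. Hence $I$ ends with at least $n/4\ge R^2/(4\lambda_k)$ zeros.

Let $I_J$ be obtained from $I$ by replacing all tasks after batch $J$ by zeros.

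**Lemma 6.** *Every batch $J$ satisfies $\mathrm{OPT}(I_J)\le8kW_J$.*

For a deterministic algorithm with cost $\mathrm{ALG}$, define
$$Y=\sum_{j=1}^k\ \operatorname*{average}_{J\text{ in stage }j}\ \frac{\mathrm{ALG}(I_J)}{W_J}.$$

**Lemma 7.** *Every deterministic algorithm with look-ahead $w$ has $Y>R/(32k)$.*

**Theorem 2.** *For every fixed $k\ge3$ and every $0\le w\le n/\log n$, the optimal competitive ratio with look-ahead $w$ is $\Theta(\rho_k(n))$, for both deterministic and randomized algorithms.*

*Proof.* By Lemma 6, a $\rho$-competitive randomized algorithm has $\mathbb E[Y]\le8k^2\rho$. Lemma 7 holds for every outcome of its random choices, so $\rho\ge R/(256k^3)$. Theorem 1 gives the upper bound. ∎

A simpler version of the construction withstands much longer look-ahead.

**Theorem 3.** *For every fixed $k\ge3$ and every $0\le w<n$, every randomized algorithm with look-ahead $w$ has competitive ratio $\Omega((n-w)^{1/(k+1)})$, even on instances with at most $k+1$ distinct sizes.*

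For $k=3,4$, Theorems 1 and 3 match whenever $w\le(1-\varepsilon)n$ for a constant $\varepsilon>0$. For $k\ge5$, we do not determine whether look-ahead beyond $n/\log n$ can remove the logarithmic factors.

## Appendix A. Example Instance with Three Agents

This example illustrates Theorem 3. Let $n=w+R^4$. The input starts with one task of size $1$, then $R$ tasks of size $R^{-2}$, then $w$ zeros.

If only zeros follow, the optimum is at most $2$. An algorithm with ratio $o(R)$ must therefore keep most of the $R$ small tasks away from the first task.

Suppose instead that $R^3$ tasks of size $R^{-5}$ follow, and then zeros. Placing half of these on the two loaded agents costs $\Omega(R^2)$. Placing half on the third agent leaves every load at $\Omega(R^{-2})$, and the final zeros then cost $\Omega(R^2)$. The optimum puts the first $R+1$ tasks together and pays $O(R)$.

## Appendix B. Proofs

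### B.1 Proof of Proposition 1

Let $k=2$ and $S_t=T_1+\dots+T_t$. Assign $t$ to agent $1$ if $S_t\le(n-t+1)T_t$, and to agent $2$ otherwise. A task on agent $1$ completes by time $S_t$. A task on agent $2$ contributes $T_t$ to at most $n-t+1$ completion times. The cost is therefore at most $\sum_t\min\{S_t,(n-t+1)T_t\}$.

In an optimal allocation, let $A$ be the set of tasks whose agent has maximum load just after receiving them. Each $t\in A$ completes no earlier than $S_t/2$, so $\sum_{t\in A}S_t\le2\,\mathrm{OPT}$. Each $t\notin A$ raises the minimum load by $T_t$. The minimum load after step $u$ is at most the completion time of $u$, so $\sum_{t\notin A}(n-t+1)T_t\le\mathrm{OPT}$. This gives ratio $3$.

With at most $k$ sizes, reserve an agent for each size when it first appears. The $N$ tasks of size $T$ then cost $TN(N+1)/2$. By convexity, they cost at least $T(N^2/k+N)/2$ in any allocation. ∎

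### B.2 Proof of Lemma 1

The first assertion is immediate. For the second, take an optimal allocation with completion times $C_t$. Let $\ell_j(t)$ be its $j$-th largest load after step $t$, and choose $a_t$ with $\ell_{a_t}(t)=C_t$.

If $u\le t$ and $a_u\ge a_t$, then $C_u=\ell_{a_u}(u)\le\ell_{a_t}(t)=C_t$. The tasks that complete by time $C_t$ have volume at most $kC_t$. Hence $t$ pays at most $kC_t$. ∎

### B.3 Proof of Lemma 2

Let $t$ be the last task of the epoch, and let $P=\sum_{u,v\le t}\min(T_u,T_v)$, summed over ordered pairs. In an allocation attaining $\mathrm{OPT}_t$, let $N_r(z)$ count the tasks on agent $r$ of size greater than $z$. By Cauchy–Schwarz,
$$\mathrm{OPT}_t\ge\frac12\int_0^\infty\sum_rN_r(z)^2\,dz\ge\frac1{2k}\int_0^\infty\Big(\sum_rN_r(z)\Big)^2dz=\frac P{2k}.$$
Thus $P\le W$.

Scale $\nu$ corresponds to size $\nu^2/W$. If $N$ tasks have at least this size, then $N^2\nu^2/W\le P\le W$. If the tasks of at most this size have volume $V$, then $V^2\le(\nu^2/W)P\le\nu^2$. ∎

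### B.4 Proofs of Lemmas 3 and 4

For Lemma 3, put $z=R\nu/\tau$. The hypothesis gives $z\phi(z)\le K\zeta/\tau\le K^2$. If $z\le1$, then $z\le(K\zeta/\tau)^\beta$. If $z>1$, then $1<z^{1-\theta}\le K\zeta/\tau\le K^2$, so $z\le K^4\le K^4(K\zeta/\tau)^\beta$. Both cases give the assertion.

For Lemma 4, suppose agent $j$ rejects a task $t$ of scale $\nu$. Then rule (a) failed. The class has at most $W/\nu$ tasks by Lemma 2, so
$$B_j(\nu)<WL_j(t)/\nu. \tag{2}$$

We induct on $j$, starting from $L_1(t)\le\mathrm{OPT}_t\le W_t$. Suppose $L_j(t)=O(W_tR^{1-j})$ for all $t$. By (2) and Lemma 3 with target $\tau_{1,j}$, every task rejected by $j$ has scale $O(W/R^j)$. By Lemma 2, the rejected volume in an epoch is $O(W/R^j)$. Summing over epochs gives $L_{j+1}(t)=O(W_t/R^j)$. ∎

### B.5 Proof of Lemma 5

Fix $t$, $a$ and $X$. Disregard the tasks after $t$, so that the last epoch is cut at $t$ and every remaining task is early.

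**A single epoch.** Consider a nonempty epoch of value $W\le X$ that begins just after index $u_0$. Let $u$ range over $u_0$ and the tasks of the epoch. Define
$$\begin{aligned}
\eta_j&=\max_u\big[(L_j(u)-L_j(u_0))-(L^a_j(u)-L^a_j(u_0))\big],\\
\zeta_j&=\max\big\{0,\ \max_u[L_j(u)-2L^a_j(u)]\big\},\\
\sigma_j&=\max\{\tau_{i,j}:\ 2\le i\le j,\ L_i(u_0)>2L^a_i(u_0)\}\qquad(j<k),
\end{aligned}$$
where an empty maximum is $0$. A positive $\sigma_j$ is a target of agent $j$. The definitions give $\eta_1=\zeta_1=\sigma_1=0$ and, for $2\le j<k$,
$$\zeta_j\le\sigma_j+\eta_j,\qquad \sigma_{j-1}/R\le\sigma_j. \tag{3}$$

Call the class of scale $\nu$ *safe* for agent $j$ if $B_j(\nu)\ge2X+W\zeta_j/\nu$.

**Claim 1.** *At any time, agent $j$ has rejected no more tasks of a safe class than $a$ has labeled above $j$ in that class.*

*Proof.* Suppose $N$ tasks of the class have been offered to $j$, and $r\ge1$ were rejected. The first rejection was among the first $N-r+1$ offers, so their prices sum to more than $B_j(\nu)$. Prices never decrease, so the same holds for any $N-r+1$ of the offers.

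If the claim fails, then $N-r+1$ of the offered tasks have $a$-label at most $j$. Each such task $u$ has price $L_j(u)\le2L^a_{a_u}(u)+\zeta_j$. By Lemma 2, these prices sum to at most $2X+W\zeta_j/\nu\le B_j(\nu)$, a contradiction. ∎

Put $\mu=\min\{1,X/(RW)\}$ and $\gamma_j=\beta^{j-1}/\theta$. For $j\le k$ we have $2\le\gamma_j\le1/\theta$.

**Claim 2.** *For $1\le j<k$,*
$$\eta_{j+1}=O\Big(WR^{-j}\mu^{\gamma_{j+1}}+\sigma_j^{1-\beta}\min(\zeta_j,\sigma_j)^\beta/R\Big).$$

*Proof.* We induct on $j$. The claim for $j-1$ and (3) give
$$\zeta_j=O(\tau_{1,j}\,\mu^{\gamma_j}+\sigma_j), \tag{4}$$
which also holds trivially for $j=1$.

By Claim 1, $\eta_{j+1}$ is at most the volume that agent $j$ rejects from unsafe classes. By Lemma 2, it suffices to bound the scale $\nu$ of such a rejected task. At least one of two cases applies.

*Case 1: $B_j(\nu)<4X$.* Put $z=R\nu/\tau_{1,j}=\nu R^j/W$. Then $\phi(z)\le4\mu$. Lemma 4 gives $z=O(1)$, so $z^\theta=O(\phi(z))$. Hence $\nu=O(WR^{-j}\mu^{1/\theta})$, which is covered by the first term.

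*Case 2: $B_j(\nu)<2W\zeta_j/\nu$.* If $\sigma_j\ge\tau_{1,j}\mu^{\gamma_j}$, then $\zeta_j=O(\sigma_j)$ by (4), and Lemma 3 with target $\sigma_j$ gives the second term. Otherwise $\zeta_j=O(\tau_{1,j}\mu^{\gamma_j})$, and Lemma 3 with target $\tau_{1,j}$ gives the first term. ∎

**The induction.** We prove Lemma 5 by induction on $j$, simultaneously for all admissible $t,a,X$. For $j=1$ we have $L_1=L_1^a$. In general,
$$L_{j+1}(t)-L^a_{j+1}(t)\le\sum_{\text{epochs}}\eta_{j+1}. \tag{5}$$
The values $W$ are distinct powers of $4$, so the first terms in Claim 2 sum to
$$O\Big(R^{-j}\sum_W W\min\{1,X/(RW)\}^2\Big)=O(X/R^{j+1}). \tag{6}$$
Since $\sigma_1=0$, this proves the lemma for index $2$.

Now let $2\le j<k$, assume the lemma for all indices up to $j$, and put $s=k-1-j$. The main step concerns epochs during which $L_j$ hardly changes.

**Claim 3.** *Let $\Lambda>0$. Let $\mathcal E$ be a set of nonempty epochs. Suppose each of them has $\Lambda\le L_j(u)<2\Lambda$ from $u_0$ to its end, and its value $W$ satisfies $2c_jG_jW/R^j\le\Lambda$. Then agent $j$ rejects volume $O(g_s\Lambda/R)$ in these epochs.*

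We first finish the induction using Claim 3. Put $\epsilon=c_jG_jX/R^j$. The induction hypothesis applies at every $u\le t$, with the same $X$ and the restriction of $a$.

If $2\le i\le j$ and $L_i(u_0)>2L_i^a(u_0)$, it gives $L_i(u_0)\le2c_iG_iX/R^i$. As $G_i\le G_j$, we obtain $\sigma_j=O(\epsilon)$ in every epoch. The second term of Claim 2 is therefore
$$O(\epsilon^{1-\beta}\zeta_j^\beta/R). \tag{7}$$

Let $\ell=L_j(u_0)$, and let $\ell'$ be the value of $L_j$ at the end of the epoch. The induction hypothesis also gives $\zeta_j\le\min(\epsilon,\ell')$. Place each epoch in the first of the following groups that applies.

1. *$\ell\ge2\epsilon$.* Then $L_j^a\ge L_j-\epsilon\ge L_j/2$ throughout the epoch. So $\zeta_j=0$, and (7) vanishes.
2. *$\ell'\le4\epsilon W/X$.* Then (7) is $O((W/X)^\beta\epsilon/R)$. These terms sum to $O(\epsilon/R)$.
3. *No interval $[2^i,2^{i+1})$ contains both $\ell$ and $\ell'$.* The values $\ell'$ of these epochs lie in distinct intervals of this form, and at most one of them is at least $2\epsilon$. So the terms (7) again sum to $O(\epsilon/R)$.
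4. *All other epochs.* Here $\ell,\ell'\in[\Lambda,2\Lambda)$ for a power of two $\Lambda<2\epsilon$, and $\Lambda>2\epsilon W/X=2c_jG_jW/R^j$. Bound $\eta_{j+1}$ directly by the rejected volume. Applying Claim 3 for each $\Lambda$ and summing gives $O(g_s\epsilon/R)$.

Together with (5) and (6), this yields
$$L_{j+1}(t)-L^a_{j+1}(t)=O(g_s\epsilon/R)=O(G_{j+1}X/R^{j+1}),$$
as required.

*Proof of Claim 3.* Put $\lambda=\Lambda/R$. By Lemma 4 and the hypothesis, every epoch in $\mathcal E$ has
$$\Lambda R^{j-1}/C_0\le W\le\Lambda R^j. \tag{8}$$
The indices of these epochs thus lie in an interval of length $O(\log R)$. Apply (2) and Lemma 3 with the target $\tau_{j,j}\in[\Lambda,2\Lambda)$ and $K=2$. Every task rejected by $j$ in these epochs then has scale at most $C\lambda$, where $C=64$.

By Lemma 2 and (8), the tasks of scale below $W/R^{j+1}$ have volume $O(\lambda)$ over all of $\mathcal E$. Call the other tasks rejected by $j$ in $\mathcal E$ *relevant*. Let $y_e\lambda$ be their volume in epoch $e$, with $y_e=0$ outside $\mathcal E$. Lemma 2 gives $y_e\le C$. We must show that $\sum_ey_e=O(g_s)$.

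Fix $e$ with $y_e>0$. Let $W=4^e$, and let $t'$ be the last task of epoch $e$. Apply Lemma 1 to the padded sequence defining $\mathrm{OPT}_{t'}$. Its restriction to the first $t'$ tasks is a labeling $b$ with $D(b)+(n-t')L^b_k(t')\le W$. Since $t'$ is early,
$$D(b)\le W,\qquad L_k^b(t')\le\frac W{5C_0R^k}. \tag{9}$$

Put $F(d)=y_{e-d}+\dots+y_e$ and $h=\lfloor\frac12\log R\rfloor$. Let $M_i\lambda$ be the volume of the relevant tasks up to $t'$ with $b$-label at least $i$.

A relevant task in epochs $e-d,\dots,e$ has size at most $(C\lambda)^2/4^{e-d}$. Suppose a set of such tasks has volume $v\lambda$, and each pays at least $p\lambda$ under $b$. Then $D(b)\le4^e$ implies
$$vp\le C^24^d. \tag{10}$$
We derive three facts, with a suitable constant $C_1$.

**(i)** *$F(h)\le M_{j+1}+2C^2$.*

Apply the induction hypothesis to the prefixes of $b$, with $W$ in place of $X$. Every relevant task $u\le t'$ has $L_j^b(u)\ge\Lambda-c_jG_jW/R^j\ge R\lambda/2$. If its label is at most $j$, it pays at least this much. Now use (10) with $p=R/2$ and $4^h\le R$.

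**(ii)** *If $s=0$, then $M_k\le1$. If $s\ge1$, then $M_{k-1}+1\le C_1$.*

For $s=0$ we have $j=k-1$, and the assertion follows from (8) and (9).

Let $s\ge1$. Rule (b) failed for a relevant task of epoch $e$, and all prices at agent $j$ in this epoch are below $2\Lambda$. The epoch therefore contains a set $S$ of more than $RW/(2\Lambda)$ tasks, each of size at least $W/R^{2j+2}$. If half of $S$ had $b$-label $k$, then (8) and $j\le k-2$ would give
$$L_k^b(t')\ge\frac{RW}{4\Lambda}\cdot\frac W{R^{2j+2}}\ge\frac W{4C_0R^{j+2}}\ge\frac W{4C_0R^k},$$
contradicting (9). So at least $W/(4\lambda)$ tasks of epoch $e$ have label at most $k-1$. Each pays at least $(M_{k-1}-y_e)\lambda$. Since $D(b)\le W$, we get $M_{k-1}\le C+4$.

**(iii)** *If $F(d)\ge M_{i+1}+1$, then $M_i+1\le C_14^d$.*

Relevant tasks of volume at least $\lambda$ in epochs $e-d,\dots,e$ have label at most $i$. Each pays at least the volume of the relevant tasks before epoch $e-d$ with label at least $i$. That volume is at least $(M_i-F(d))\lambda$. By (10), $M_i\le C^24^d+F(d)\le C^24^d+C(d+1)$.

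Suppose first that $s\le1$. Facts (i) and (ii) give $F(h)=O(1)$ for every $e$ with $y_e>0$. Any $h+1$ consecutive terms $y_e$ therefore sum to $O(1)$. A constant number of such windows cover $\mathcal E$, which proves the claim in this case.

Now let $s\ge2$. For $1\le r\le s$, put $q_r=\log^{(s+1-r)}R$, so that $q_{r+1}=2^{q_r}$ and $q_s=\log R$. Put $\delta=4C_1/q_1$. We show that
$$F(d)\le\delta(d+1)\quad\text{for some }0\le d\le h. \tag{11}$$

Suppose not. We prove by induction on $r\le s$ that $M_{k-r}+1\le\delta q_r/4$. The case $r=1$ is (ii). Given the bound for $r<s$, take $d=\lfloor q_r/4\rfloor\le h$. Then $F(d)>\delta q_r/4\ge M_{k-r}+1$, so (iii) gives
$$M_{k-r-1}+1\le C_14^{q_r/4}=C_1\sqrt{q_{r+1}}\le C_1q_{r+1}/q_1=\delta q_{r+1}/4 .$$
Here we used $q_1\le\log q_{r+1}\le\sqrt{q_{r+1}}$, which holds for large $R$.

Since $k-s=j+1$, fact (i) now gives $F(h)\le\frac14\delta\log R+2C^2$. But we assumed $F(h)>\delta(h+1)\ge\frac12\delta\log R$. This is impossible for large $R$, because $\delta\log R\to\infty$ when $s\ge2$. So (11) holds.

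Finally, take the largest $e$ with $y_e>0$, remove the interval $[e-d,e]$ given by (11), and repeat on the smaller indices. The intervals are disjoint, cover all positive terms, and have total length $O(\log R)$. Hence $\sum_ey_e=O(\delta\log R)=O(g_s)$. This proves Claim 3, and with it Lemma 5. ∎

### B.6 Proof of Lemma 6

Put all zeros on agent $k$, where they cost nothing. The cost on any other agent is at most its number of tasks times its load.

A single-batch stage alone on an agent costs at most twice its weight. A complete long stage $i$ has at most $4\cdot2^{(2i+1)m}/\lambda_i$ tasks and volume at most $m\lambda_i$. Alone on an agent, it costs at most $4\cdot2^{(2i+2)m}$. In either case, the cost is at most $4W_J$ for every batch $J$ of a later stage.

Let $J$ lie in stage $j<k$. Put each stage $i<j$ on agent $i$. If stage $j$ is a single-batch stage, put it on agent $j$, and we are done.

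Otherwise, let $s=k-j$, $q_0=0$, and $q_r=\log^{(s+1-r)}R$ for $1\le r\le s$. The batch of stage $j$ that comes $d$ places before $J$ has weight $2^{-d}W_J$. Put it on agent $j+r-1$, where $q_{r-1}\le d<q_r$. Such an $r$ exists because $d<m\le q_s$.

This agent receives at most $4W_J2^{-q_{r-1}}/\lambda_j$ tasks, of volume at most $2q_r\lambda_j/q_1$. The product is $8W_J$ for $r=1$. For $r\ge2$ it is $8W_J/q_1\le8W_J$, since $2^{q_{r-1}}=q_r$. The total cost is at most $8kW_J$.

If $J$ is stage $k$, then $W_J=R$. Put stages $1$ and $2$ together on agent $1$, at cost at most $(1+R)(1+1/R)\le4R$. Put each stage $i\ge3$ on agent $i-1$, at cost at most $4R$. ∎

### B.7 Proof of Lemma 7

The instances $I$ and $I_J$ agree up to $w$ places beyond the end of $J$. The algorithm therefore makes the same decisions on both through the end of $J$.

Suppose $Y\le R/(32k)$. We show by induction that, after stage $j$ of $I$, at least $j$ agents have load at least $V_j/(4k)$. This is clear for $j=1$.

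For $j\ge2$, fix $j-1$ agents whose loads before stage $j$ are at least $V_{j-1}/(4k)=R\lambda_j/(4k)$. At least half of the batches $J$ of stage $j$ satisfy $\mathrm{ALG}(I_J)\le2YW_J\le RW_J/(16k)$. If half of the tasks of such a batch went to the fixed agents, they would cost at least
$$\frac{W_J}{2\lambda_j}\cdot\frac{R\lambda_j}{4k}=\frac{RW_J}{8k},$$
which is too much. The batches of a stage have equal volumes, so volume at least $V_j/4$ goes to the other agents. One of them receives at least $V_j/(4k)$. Since $V_{j-1}\ge V_j$, the induction step follows.

After stage $k$, every load is at least $\lambda_k/(4k)$. At least $R^2/(4\lambda_k)$ zeros follow, so $\mathrm{ALG}(I)\ge R^2/(16k)$. Stage $k$ is a single batch $J$ with $W_J=R$ and $I_J=I$. Hence $Y\ge R/(16k)$, a contradiction. ∎

### B.8 Proof of Theorem 3

Let $R=\lfloor(n-w)^{1/(k+1)}\rfloor$. We may assume $R\ge3$, since every competitive ratio is at least $1$.

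Let each stage $j$ be a single batch of volume $\lambda_j=R^{1-j}$, with weight $1$ for $j<k$ and weight $R$ for $j=k$. Thus stage $j<k$ has $R^{j-1}$ tasks, and stage $k$ has $R^k$ tasks. Insert $w$ zeros after stage $k-1$ only, and fill with zeros to length $n$. The resulting instance $I$ has $k+1$ distinct sizes. It ends with at least $R^{k+1}-2R^k\ge R^2/(4\lambda_k)$ zeros.

Let $I'$ be $I$ with stage $k$ replaced by zeros. Set $I_J=I'$ for the first $k-1$ batches, and $I_J=I$ for the last.

Giving each stage its own agent and the zeros agent $k$ shows that $\mathrm{OPT}(I')\le k-1$. Merging the first two stages as in B.6 shows that $\mathrm{OPT}(I)\le8kR$. So the conclusion of Lemma 6 holds.

Each $I_J$ agrees with $I$ on everything the algorithm sees through the end of $J$, so the proof in B.7 applies unchanged. As in Theorem 2, every randomized algorithm has ratio at least $R/(256k^3)$. ∎
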